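# A DICHOTOMY THEOREM FOR ESTIMATING THE NUMBER OF VERTICES OF A BASE POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract** The vertices of a submodular base polyhedron can be listed with polynomial delay. We ask when their number can be estimated without listing them, and answer the question for every class of submodular functions closed under addition and renaming of elements. If every member has the normal fan of a graph cut function, a recent approximation scheme for acyclic orientations applies. In every other case we prove that the number is NP-hard to approximate within a factor $2^{cn}$, where $n$ is the number of elements and $c>0$ depends on the class. For finite families of terms, the classification extends to unbounded base polyhedra. We also prove hardness for the sum of two graphic matroid rank functions and for graph associahedra of chordal graphs.

## 1. Introduction

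Let $N$ be a set of $n$ elements. Throughout, $f:2^N\to\mathbf Q$ satisfies $f(\emptyset)=0$ and is *submodular*, that is,

$$\delta_f(i,j\mid K):=f(K+i)+f(K+j)-f(K)-f(K+i+j)\ \ge 0 \tag{1.1}$$

for all distinct $i,j\in N$ and all $K\subseteq N-i-j$. We write $V(f)$ for the vertex set of its *base polyhedron*

$$\mathrm B(f)=\{x\in\mathbf R^N \mid x(X)\le f(X)\ (X\subseteq N),\ x(N)=f(N)\}. \tag{1.2}$$

Zhan [19] showed how to list $V(f)$ in $O(n^3|V(f)|)$ time, with polynomial delay and space. The number $|V(f)|$ can be as small as $1$ and as large as $n!$, so one would like to estimate it before starting. This is the problem studied here.

An estimate is *within a factor* $\rho$ if it lies between $|V(f)|/\rho$ and $\rho|V(f)|$. An *FPRAS* is a randomized algorithm which, with probability at least $3/4$, gives an estimate within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Two major results in approximate counting are special cases of our problem.

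(1) *Matroid bases.* If $f$ is a matroid rank function, the vertices are the bases. Anari, Liu, Oveis Gharan and Vinzant [3] gave an FPRAS.

(2) *Acyclic orientations.* If $f$ is the cut function of a graph, the vertices correspond to its acyclic orientations. Exact counting is #P-hard [15]. An FPRAS was obtained in two preprints of December 2026 [21] [22].

One enumeration algorithm covers both cases, and it is natural to hope for one counting algorithm as well. We show that there is none unless NP = RP, and we determine exactly how far (2) extends.

Let $\Gamma$ be a set of submodular functions, each on a set of the form $\{1,\dots,k\}$. For $g\in\Gamma$ and distinct $i_1,\dots,i_k\in N$, the *term* $g[i_1,\dots,i_k]$ is the function $X\mapsto g(\{t\mid i_t\in X\})$. A *$\Gamma$-sum* is a sum of terms, and it is given by the list of its terms. If $\Gamma$ is infinite, we also assume an oracle for function values.

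Call $f$ *graphical* if, for each pair $i,j$, the number $\delta_f(i,j\mid K)$ is either positive for all $K$ or zero for all $K$. Our main result, Theorem 4.4, is the following.

> *If every member of $\Gamma$ is graphical, there is an FPRAS for $|V(f)|$ on $\Gamma$-sums. Otherwise there is $c=c(\Gamma)>0$ such that it is NP-hard to estimate $|V(f)|$ on $\Gamma$-sums within a factor $2^{cn}$.*

The first half is a direct consequence of [21] [22]. The second half is the new part: any single function which is not graphical already gives hardness. For example, the following boundaries can be read off from (1.1).

- Hypergraph cut functions are tractable for hyperedges of size at most three and hard for size four.
- Coverage functions are tractable if each item lies in at most two sets and hard for three.
- Sums of terms $\varphi(|X\cap S|)$, with $|S|=k$ and one fixed concave $\varphi$, are tractable if $\varphi$ is linear or strictly concave on $\{0,\dots,k\}$, and hard otherwise.

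Section 5 treats restrictions which are not preserved by addition. Case (1) does not extend to a sum of two graphic matroid rank functions. Non-degeneracy does not help, since the problem is hard for graph associahedra. In the oracle model, listing is essentially the fastest way to recognize that there are few vertices. Section 6 extends the classification to unbounded base polyhedra for finite $\Gamma$.

The closest earlier hardness results known to us are those of Guo and Jerrum [11] [12] on counting vertices of integral polytopes given by inequalities, and those of Abdolazimi, Lindberg and Oveis Gharan [1] on weighted counting of no-broken-circuit bases. These do not concern base polyhedra. For base polyhedra, hardness was known for shortest paths [6] [13].

Repeating a gadget until optimal solutions dominate a count is a standard method [14]. The difficulty here is to obtain a useful gadget from an arbitrary function $g$, when no other term is available and no two elements can be forced into a given order.

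## 2. Definitions and Preliminaries

An *order* means a linear order, and logarithms are natural. For an order $\pi$ of $N$, define $v_\pi=v_\pi(f)$ by $v_\pi(i)=f(K_i+i)-f(K_i)$, where $K_i$ is the set of elements before $i$. An *exchange* transposes two consecutive elements of an order. We use the following known facts.

**Theorem 2.1** (see [9] [19]): *The vertices of $\mathrm B(f)$ are exactly the vectors $v_\pi$. Two adjacent vertices are given by two orders which differ by one exchange.*

Suppose that $i$ stands immediately before $j$, and let $K$ be the set of elements before $i$. Exchanging $i$ and $j$ adds

$$\delta_f(i,j\mid K)(\chi_j-\chi_i) \tag{2.1}$$

to $v_\pi$, where $\chi_i$ is the $i$th unit vector. We call the exchange *null* if $\delta_f(i,j\mid K)=0$.

A *sorting sequence* from $\pi$ to $\pi'$ is a sequence of exchanges which transposes each pair ordered differently by $\pi$ and $\pi'$ once, and transposes no other pair. Such a sequence always exists. The next two lemmas are standard (compare [16]), and we include their short proofs.

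**Lemma 2.2:** *We have $v_\pi=v_{\pi'}$ if and only if all exchanges in a sorting sequence from $\pi$ to $\pi'$ are null. In particular, if $f=f_1+\dots+f_s$ with each $f_t$ submodular, then $v_\pi(f)$ and the tuple $(v_\pi(f_1),\dots,v_\pi(f_s))$ determine each other.*

Proof. Choose $y\in\mathbf R^N$ strictly decreasing along $\pi'$. By (2.1), a null exchange leaves the vertex unchanged, and every other exchange of the sequence strictly increases its inner product with $y$. This gives the first statement. An exchange is null for $f$ exactly when it is null for every $f_t$, which gives the second. □

**Lemma 2.3:** *A sum of graphical terms is graphical. If $f$ is graphical, then $|V(f)|$ is the number of acyclic orientations of the graph on $N$ whose edges are the pairs $ij$ with $\delta_f(i,j\mid\emptyset)>0$.*

Proof. The first statement holds because $\delta$ is additive and nonnegative. If $f$ is graphical, Lemma 2.2 says that $v_\pi=v_{\pi'}$ exactly when $\pi$ and $\pi'$ orient every edge of this graph in the same way. □

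**Theorem 2.4** ([21] [22]): *There is an FPRAS for the number of acyclic orientations of a graph.*

Our hardness proofs do not use Theorem 2.4. Apart from Theorem 5.5, they start from the following consequences of the PCP theorem.

**Theorem 2.5** ([2] [4] [17]): *There is a constant $\gamma\in(0,1)$ such that, for each problem below, it is NP-hard to distinguish an optimum of at least a given number $A$ from an optimum less than $A-\gamma m$:*

(a) *maximum cut in a graph with $m$ edges;*

(b) *maximum independent set in a cubic graph with $m$ vertices;*

(c) *the maximum number of forward arcs, over all orders of the vertices, in a digraph with $m$ arcs.*

We may assume that these graphs have no loops and no isolated vertices.

## 3. A Reduction

A *gadget* is a $\Gamma$-sum $h$ whose elements are divided into *terminals* and *inner elements*. For an order $\sigma$ of a set containing the terminals, its *weight* is

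$$w_h(\sigma)=\bigl|\{v_\pi(h)\mid \pi \text{ agrees with }\sigma\text{ on the terminals}\}\bigr|. \tag{3.1}$$

Whenever gadgets are added together, each receives its own new inner elements.

As an example, let $g(X)=\min\{1,|X|\}$ on three elements and $h=g[z,a,b]+g[z,a,b']$, with inner element $z$. As $z$ moves through $\sigma$, the vertex changes when $z$ passes the earlier of $a,b$ and when it passes the earlier of $a,b'$. Hence the weight is $2$ if $a$ is the first terminal, and $3$ otherwise. Many copies of $h$ therefore strongly favor some orders of the terminals over others.

For a gadget $h$ with terminal set $T$, let $\overline h$ be the list of the $|T|!-1$ gadgets obtained by applying the non-identity permutations of $T$ to $h$. Then

$$\sum_{h'\in\overline h}\log w_{h'}(\sigma)=-\log w_h(\sigma)+\sum_{\tau}\log w_h(\tau), \tag{3.2}$$

where $\tau$ runs over all orders of $T$. The last sum does not depend on $\sigma$. Thus $\overline h$ acts as the negative of $h$.

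Now fix $g\in\Gamma$ which is not graphical, with $k$ elements. After renumbering, $\delta_g(1,2\mid K)$ is positive for some $K\subseteq\{3,\dots,k\}$ and zero for another. In particular $k\ge3$.

We distinguish one terminal $a$, the *pivot*. For a tuple $r=(r_3,\dots,r_k)$ of other terminals and an order $\sigma$, put

$$\xi(r)=\begin{cases}1&\text{if }\delta_g(1,2\mid\{t\mid r_t\text{ is before }a\})>0,\\0&\text{otherwise.}\end{cases} \tag{3.3}$$

This is a nonconstant function of the sides of $a$ on which $r_3,\dots,r_k$ lie. Renumbering again, we may assume that it depends on the side of $r_3$.

For a set $R$ of $\ell$ further terminals, let $h_R$ be the sum of $g[z,u_2,\dots,u_k]$ over all tuples $(u_2,\dots,u_k)$ of distinct elements of $R$. For disjoint tuples $r,s$ avoiding $R+a$, define three gadgets with the single inner element $z$:

$$h_1=h_R+g[z,a,r],\qquad h_2=h_R+g[z,a,s],\qquad h_3=h_R+g[z,a,r]+g[z,a,s]. \tag{3.4}$$

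Let $\mathcal L^+(r,s)$ be the list $(h_1,h_2,\overline{h_3})$, and let $\mathcal L^-(r,s)$ be the list $(\overline{h_1},\overline{h_2},h_3)$. The integers $\ell$ and $J$ below depend only on $g$. They are chosen in Section 4.

**A Reduction:** from maximum cut to the number of vertices

**Input:** A graph $H$ with $m$ edges.

**Output:** A sum $f$ of terms of $g$.

**Step 0:** Take the pivot $a$ and the vertices of $H$ as terminals.

**Step 1:** For each edge $e=uv$, create new terminals forming a set $R$ of size $\ell$, a $(k-3)$-tuple $q$, and two $(k-2)$-tuples $s,s'$. Let $\mathcal L_e$ be the concatenation of

$$\mathcal L^+((u,q),s),\quad \mathcal L^-((u,q),s'),\quad \mathcal L^-((v,q),s),\quad \mathcal L^+((v,q),s').$$

**Step 2:** Output the sum of $J$ copies of every gadget in every list $\mathcal L_e$.

(End)

## 4. The Validity of the Reduction

We first show that counting the vertices of a sum of gadgets is nearly a maximization over the orders of the terminals.

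**Lemma 4.1:** *Let $f=f_1+\dots+f_s$ be a sum of gadgets with terminals in $U$. Let $D$ be the set of pairs of terminals which occur in a common gadget. For a nonempty set $\Sigma$ of orders of $U$, put*

$$W=\max_{\sigma\in\Sigma}\prod_{t=1}^s w_{f_t}(\sigma).$$

*Then the number of vertices $v_\pi(f)$ with $\pi$ extending a member of $\Sigma$ lies between $W$ and $2^{|D|}W$.*

Proof. By Lemma 2.2 we may count the tuples $(v_\pi(f_t))_t$. Fix $\sigma$, and choose for each gadget an order of its elements which agrees with $\sigma$ on its terminals. The sets of inner elements are disjoint, so these orders and $\sigma$ have a common extension. Hence the extensions of $\sigma$ give exactly $\prod_t w_{f_t}(\sigma)$ tuples.

This set of tuples depends only on how $\sigma$ orders the pairs in $D$. There are therefore at most $2^{|D|}$ such sets. □

Consider a term $t$ containing $z$, and an order $\sigma$ of the other elements. Call an element $u\ne z$ a *threshold* of $t$ if $\delta_t(z,u\mid K)>0$, where $K$ is the set of elements before $u$ in $\sigma$. Only elements occurring in $t$ can be thresholds of $t$.

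**Lemma 4.2:** *Let $h$ be a gadget whose only inner element is $z$. Then $w_h(\sigma)$ is one more than the number of terminals which are thresholds of at least one term of $h$.*

Proof. Move $z$ from the first position to the last. By (2.1), the vertex changes exactly when $z$ passes a threshold of some term. Its coordinate $z$ strictly decreases at each change, so no earlier vertex reappears. □

The gadget $h_R$ is symmetric in $R$, so its weight is a number $\Lambda$ independent of $\sigma$. Choose $K$ with $\delta_g(1,2\mid K)>0$. Every element of $R$ with at least $|K|$ predecessors and at least $k-2-|K|$ successors in $R$ is a threshold of some term of $h_R$. Hence

$$\Lambda\ge \ell-k+3. \tag{4.1}$$

**Lemma 4.3:** *If $\Lambda\ge k^2$, the gadgets (3.4) satisfy, for every $\sigma$,*

$$\Bigl|\,\Lambda\log\frac{w_{h_1}(\sigma)\,w_{h_2}(\sigma)}{\Lambda\, w_{h_3}(\sigma)}-\xi(r)\xi(s)\Bigr|\le\frac{k^2}{\Lambda}. \tag{4.2}$$

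Proof. Let $\alpha,\beta\le k-1$ be the numbers of thresholds of $g[z,a,r]$ and $g[z,a,s]$. These thresholds lie outside $R$. The only possible common threshold is $a$, and by (3.3) it is common exactly when $\eta:=\xi(r)\xi(s)$ equals $1$. By Lemma 4.2, the three weights are

$$\Lambda+\alpha,\qquad \Lambda+\beta,\qquad \Lambda+\alpha+\beta-\eta.$$

The fraction in (4.2) is therefore $1+y$, where

$$\Lambda y-\eta=\frac{(\alpha-\eta)(\beta-\eta)}{\Lambda+\alpha+\beta-\eta}\in\Bigl[0,\frac{k^2}{\Lambda}\Bigr].$$

In particular $0\le y\le2/\Lambda$. It follows that

$$0\le\Lambda y-\Lambda\log(1+y)\le \Lambda y^2/2\le 2/\Lambda.$$

Subtracting these two estimates gives (4.2). □

**Theorem 4.4:** *Let $\Gamma$ be a set of submodular functions.*

(1) *If every member of $\Gamma$ is graphical, there is an FPRAS for $|V(f)|$ on $\Gamma$-sums $f$.*

(2) *Otherwise there is $c=c(\Gamma)>0$ such that estimating $|V(f)|$ within a factor $2^{cn}$, for $\Gamma$-sums $f$ on $n$ elements, is NP-hard.*

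Proof. Statement (1) follows from Lemma 2.3 and Theorem 2.4.

For (2) we use the reduction of Section 3, with the following constants. By (4.1), choose $\ell$ so that $4k^2/\Lambda\le\gamma/10$. Let $b$ be the number of pairs among the terminals occurring in one list $\mathcal L_e$. It does not depend on $J$, so we can choose $J$ with $\Lambda(b+2)/J\le\gamma/10$. The output $f$ is computed in polynomial time, and it has $n\le c_1m$ elements for a constant $c_1$.

For an order $\sigma$ of all terminals, put

$$\Phi(\sigma)=\sum_e\sum_{h\in\mathcal L_e}\log w_h(\sigma),\qquad
\Psi(\sigma)=\sum_{e=uv}\bigl(\xi(u,q)-\xi(v,q)\bigr)\bigl(\xi(s)-\xi(s')\bigr),$$

where $q,s,s'$ are the tuples belonging to $e$. Each summand of $\Psi$ expands into four signed products, which correspond to the four lists in Step 1. By (3.2) and Lemma 4.3, there is a constant $c_0$, independent of $H$ and $\sigma$, such that

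$$|\Lambda(\Phi(\sigma)-c_0m)-\Psi(\sigma)|\le\gamma m/10. \tag{4.3}$$

The pivot divides the vertices of $H$ into those before it and those after it. Let $\mathrm{cut}(\sigma)$ be the size of this cut, and let $\mathrm{mc}(H)$ be the size of a maximum cut. The summand of $\Psi$ for $uv$ is at most $1$, and it is $0$ if $u$ and $v$ lie on the same side. Hence

$$\Psi(\sigma)\le\mathrm{cut}(\sigma). \tag{4.4}$$

Conversely, place the two sides of a maximum cut before and after $a$, and let $uv$ be a cut edge. Since $\xi$ depends on its first argument, we can place $q$ so that $\xi(u,q)-\xi(v,q)=\pm1$. Since $\xi$ is nonconstant, we can place $s,s'$ so that $\xi(s)-\xi(s')$ has the same value. These tuples belong to this edge alone, so the choices for different edges do not interfere. Thus $\max\Psi=\mathrm{mc}(H)$.

Lemma 4.1 gives

$$J\max\Phi\le\log|V(f)|\le J\max\Phi+bm.$$

Together with (4.3), this yields

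$$\Bigl|\Lambda\Bigl(\frac{\log|V(f)|}{J}-c_0m\Bigr)-\mathrm{mc}(H)\Bigr|\le\frac{2\gamma m}{10}.$$

Choose $c>0$ with $\Lambda cc_1/J\le\gamma/10$. An estimate of $|V(f)|$ within a factor $2^{cn}$ then determines $\mathrm{mc}(H)$ up to an error $3\gamma m/10$. This is NP-hard by Theorem 2.5(a). □

The same instances rule out sampling.

**Corollary 4.5:** *Suppose that some member of $\Gamma$ is not graphical. Unless NP = RP, no polynomial-time randomized algorithm outputs, for every $\Gamma$-sum $f$, a vertex whose distribution is within total variation distance $1/2$ of the uniform distribution on $V(f)$.*

Proof. Call $\sigma$ *poor* if $J\Phi(\sigma)<J\max\Phi-(b+2)m$. By Lemma 4.1, the extensions of poor orders give at most $e^{-2}|V(f)|$ vertices. With probability at least $1/2-e^{-2}>1/3$, the sampled vertex $v$ is not among them.

An order $\pi$ with $v_\pi=v$ can be found in polynomial time, by growing a set $X$ with $v(X)=f(X)$ one element at a time [19, Section 2]. Its restriction $\sigma$ to the terminals is then not poor. By (4.3) and (4.4), $\mathrm{cut}(\sigma)\ge\mathrm{mc}(H)-3\gamma m/10$. This decides the problem of Theorem 2.5(a) with one-sided error. □

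## 5. Base Polyhedra with Special Structure

### 5.1. The sum of two matroids

The vertices of an integral base polyhedron in $[0,1]^N$ can be counted approximately by [3]. The next theorem shows that the problem is already hard in $[0,2]^N$.

The proof uses *uniquely restricted* matchings, that is, matchings without an alternating cycle. Finding a largest one is NP-hard [10]. We derive the version with a gap that we need.

**Theorem 5.1:** *There is $c>0$ such that it is NP-hard to estimate $|V(r_1+r_2)|$ within a factor $2^{cn}$, where $r_1,r_2$ are the rank functions of two graphic matroids on the same $n$ elements.*

Proof. Let $G$ be a cubic graph with $m$ vertices and independence number $\alpha$. Fix an integer $d\ge 30/\gamma$. Form a bipartite graph with sides $P=\{u_i^+\}$ and $Q=\{u_i^-\}$, where $u$ is a vertex of $G$ and $1\le i\le d$. Its edge set $E$ consists of the *diagonal* edges $u_i^+u_i^-$ and all edges $u_i^+v_j^-$ with $u,v$ adjacent in $G$. Every node has degree $3d+1$.

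Let $\nu$ be the largest size of a uniquely restricted matching. We claim that

$$d\alpha\le\nu\le d\alpha+3m. \tag{5.1}$$

The diagonal edges over an independent set give the lower bound. For the upper bound, two matching edges belonging to the same ordered adjacent pair $(u,v)$ lie on an alternating 4-cycle, so at most $3m$ matching edges are not diagonal. Two diagonal matching edges over adjacent vertices also lie on an alternating 4-cycle, so at most $d\alpha$ are diagonal.

The *class* of a node consists of the node itself and its incident edges. Define two graphic matroids on $E\cup P\cup Q$ as direct sums.

- In the first, the class of each node in $P$ is a set of parallel elements, and the elements of $Q$ are loops.
- In the second, the class of each node in $Q$ is a circuit, and the elements of $P$ are coloops.

Given an order $\pi$, let each node in $P$ *pick* the first element of its class, and let each node in $Q$ pick the last element of its class. The first greedy base consists of the elements picked from $P$. The second consists of all elements not picked from $Q$.

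Let $x$ be the sum of their characteristic vectors, and let $\mu$ be the number of edges picked by both ends. An element of $E\cup P$ has value $2$ in $x$ exactly when it is picked from $P$ and not from $Q$. There are $|P|-\mu$ such elements. Hence

$$|\{e\in E\cup P\mid x(e)<2\}|=|E|+\mu. \tag{5.2}$$

In particular $\mu=\mu(x)$ is a function of the vertex $x$.

We show that $\max_x\mu(x)=\nu$. Given a matching, require each matching edge to come before the other edges at its end in $P$, and after the other edges at its end in $Q$. These requirements contain a directed cycle exactly when the matching has an alternating cycle. The edges picked by both ends satisfy the requirements, so they form a uniquely restricted matching. Conversely, for a uniquely restricted matching, order $E$ according to the requirements, put $Q$ first, and put $P$ last. Then every matching edge is picked by both ends.

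Finally, in both matroids replace each element of $E\cup P$ by $L$ elements in series. This subdivides edges of the representing graphs, so the new rank functions $r_1,r_2$ are graphic. In any order, both greedy bases contain the first $L-1$ copies of an element, and the last copy behaves as the original element would in that position.

Any copy can be the last one. Thus an original vertex $x$ gives $L$ possibilities for each $e\in E\cup P$ with $x(e)<2$, and one possibility if $x(e)=2$. By (5.2),

$$|V(r_1+r_2)|=\sum_x L^{|E|+\mu(x)}.$$

The picks determine $x$, so the sum has at most $(3d+2)^{2dm}$ summands. For a sufficiently large constant $L$, (5.1) gives

$$0\le\frac1d\Bigl(\frac{\log|V(r_1+r_2)|}{\log L}-|E|\Bigr)-\alpha\le\frac{\gamma m}{5}.$$

Since $n=O(m)$, the theorem follows from Theorem 2.5(b). □

It should be noted that the problem becomes tractable when the first matroid $M_1$ is a quotient of the second, $M_2$. The vertices are then the pairs of bases with $B_1\subseteq B_2$. The triples $(B_1,\,N\setminus B_2,\,B_2\setminus B_1)$ are the common bases of two matroids on three copies of $N$: a partition matroid, and the direct sum of $M_1$, the dual of $M_2$ and a uniform matroid. Hence the FPRAS for common bases of two matroids [7] applies.

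### 5.2. Graph associahedra

For a graph $H$ on $N$, let $f_H(X)$ be the number of vertex sets which meet $X$ and induce a connected subgraph. The *graph associahedron* $\mathrm B(f_H)$ is a simple polytope [18].

If $H$ is connected, its vertices correspond to the *elimination trees* of $H$. The tree given by an order has the first vertex as its root, and its subtrees are the trees given by the induced orders on the components left after deleting the root. If $H$ is disconnected, the polytope is the product of those of the components.

Let $C$ be a connected graph with $p$ vertices, of which $q\ge2$ are *marked*. Obtain $H$ by attaching $J$ pendant vertices to each marked vertex, and put $L=qJ$. Each elimination tree of $H$ induces an elimination tree $\tau$ of $C$. Let $Z(\tau)$ be the number of trees inducing $\tau$. Let $c(\tau)$ be the number of common ancestors of all marked vertices in $\tau$, where a vertex counts as its own ancestor.

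**Lemma 5.2:** *For $c=c(\tau)$ we have*

$$L!\binom{L+c-1}{c-1}\le Z(\tau)\le e\,q^p\,L!\binom{L+c-1}{c-1}. \tag{5.3}$$

*Moreover $\max_\tau c(\tau)=p-s+1$, where $s$ is the least size of a connected vertex set of $C$ containing all marked vertices.*

Proof. We use the usual insertion of a simplicial vertex into an elimination tree (see [5]). Let $A(t)$ be the set of ancestors of a marked vertex $t$ in $\tau$. A pendant vertex at $t$ is either a leaf child of $t$, or lies in a chain of pendant vertices immediately above some $u\in A(t)$. Each such chain may be ordered arbitrarily.

Let $X_u$ be independent exponential random variables of mean $1$. Since $\mathbf E X_u^j=j!$, we obtain

$$Z(\tau)=\mathbf E\prod_{t\text{ marked}}\Bigl(1+\sum_{u\in A(t)}X_u\Bigr)^J.$$

Keeping only the common ancestors gives $Z(\tau)\ge\mathbf E(X_1+\dots+X_c)^L$, which is the lower bound.

Let $\theta_u$ be the fraction of marked vertices having $u$ as an ancestor. The inequality of arithmetic and geometric means gives

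$$Z(\tau)\le\mathbf E\Bigl(1+\sum_u\theta_uX_u\Bigr)^L=L!\,[y^L]\ e^y\prod_u\frac1{1-\theta_uy},$$

where $[y^L]$ denotes the coefficient of $y^L$. The common ancestors contribute $(1-y)^{-c}$, whose coefficients are nondecreasing. Every other vertex has $\theta_u\le1-1/q$. So the product of the remaining factors has nonnegative coefficients with sum at most $eq^p$. This proves the upper bound.

The subtree at the lowest common ancestor is a connected set containing the marked vertices. Hence $c(\tau)\le p-s+1$. For equality, take such a set of size $s$, and first eliminate the vertices outside it in order of nonincreasing distance from it. The remaining graph stays connected throughout. □

**Theorem 5.3:** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to estimate the number of vertices of the graph associahedron of a given chordal graph with $n$ vertices within a factor $2^{n^{1-\varepsilon}}$.*

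Proof. Let $G$ be a cubic graph with $m$ vertices and independence number $\alpha$. Let $C$ consist of a clique on the vertices of $G$, together with one marked vertex for each edge of $G$, joined to the two ends of that edge. Then $q=3m/2$ and $p=5m/2$, and the resulting graph $H$ is chordal.

A set containing all marked vertices is connected exactly when its unmarked vertices form a vertex cover of $G$. Thus $s=q+m-\alpha$ and $\max c(\tau)=\alpha+1$. There are at most $p!$ trees $\tau$, and

$$L^\alpha/\alpha!\le\binom{L+\alpha}{\alpha}\le(L+1)^\alpha.$$

By Lemma 5.2,

$$\log\bigl(|V(f_H)|/L!\bigr)=\alpha\log L+O(p\log p),$$

with an absolute implied constant. Take $J=p^\kappa$ for a sufficiently large constant integer $\kappa$. An estimate within a factor $2$ then determines $\alpha$ up to an error $\gamma m/4$, which is NP-hard by Theorem 2.5(b).

Finally, let $H$ have $n_1$ vertices, and take $t=\lceil n_1^{1/\varepsilon}\rceil$ disjoint copies of it. The count becomes $|V(f_H)|^t$, and $n=tn_1$ satisfies $n^{1-\varepsilon}\le t$. The $t$th root of an estimate within a factor $2^{n^{1-\varepsilon}}$ is therefore within a factor $2$ of $|V(f_H)|$. □

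The random walk on the ordinary associahedron mixes in polynomial time (see [8]). Lemma 5.2 shows, without any complexity assumption, that this fails for graph associahedra.

**Theorem 5.4:** *There are connected graphs $H$, with one cycle and arbitrarily many vertices $n$, such that $V(f_H)$ has a nonempty subset $S$ with $|S|\le|V(f_H)|/2$ and at most $2^{-\Omega(n)}|S|$ edges of $\mathrm B(f_H)$ leaving $S$.*

Proof. Let $C$ be a cycle of length $p=2l$ with two opposite vertices marked. Put $L=128l$, so that $n=130l$. The unmarked vertices of $C$ form a left arc and a right arc.

Let $S$ consist of the trees for which the root of $\tau$ lies on the left arc. By symmetry $|S|\le|V(f_H)|/2$. Eliminating the left arc first, from one end to the other, gives $c(\tau)=l$. Hence (5.3) gives $|S|\ge L!\,128^{\,l-1}$.

If $c(\tau)\ge3$, deleting the first two vertices of $C$ does not separate the marked vertices, so these two lie on the same arc. One exchange can replace the first vertex of $C$ only by the second. By Theorem 2.1, every member of $S$ with a neighbor outside $S$ therefore has $c(\tau)\le2$.

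The cycle has $\binom{2p-2}{p-1}\le4^p$ elimination trees. By (5.3), there are at most $e\,64^{\,l}L!\,(L+1)$ such members. Each has $n-1$ neighbors, and the claim follows. □

### 5.3. The optimality of enumeration

Stopping the algorithm of [19] after $B+1$ outputs decides whether $|V(f)|\le B$ in time $Bn^{O(1)}$. We show that the exponent of $B$ cannot be lowered, even for simple base polyhedra and with a very large gap.

**Theorem 5.5:** *Fix $\varepsilon\in(0,1)$. The following statements hold even when $\mathrm B(f)$ is promised to be simple.*

(1) *Fix an integer $t\ge1$ and put $B=n^{t+1}$. For large $n$, a randomized algorithm which distinguishes $|V(f)|\le B$ from $|V(f)|\ge\lfloor n^\varepsilon\rfloor!$ with success probability $2/3$ needs at least $B^{1-\varepsilon}/3$ oracle calls in the worst case.*

(2) *If $f$ is given by a Boolean circuit, it is NP-hard to estimate $\log|V(f)|$ within a factor $n^{1-\varepsilon}$.*

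Proof. Let $\mathcal K$ be a nonempty family of proper subsets of $N$ which is closed under taking subsets. Let $\omega$ be the largest size of a member. Put

$$f(X)=\begin{cases}1-3^{-|X|}&(X\in\mathcal K),\\1&(X\notin\mathcal K).\end{cases}$$

Then $\delta_f(i,j\mid K)\ge3^{-|K|-1}$ for $K\in\mathcal K$, and $\delta_f(i,j\mid K)=0$ otherwise. So $f$ is submodular.

By Lemma 2.2, two orders give the same vertex exactly when their shortest initial segments outside $\mathcal K$ coincide as sequences. The poset of a vertex is thus a chain with all remaining elements covering its top. Its Hasse diagram is a tree, so each vertex has $n-1$ neighbors [19, Theorem 2.2], and $\mathrm B(f)$ is simple. We also obtain

$$\omega!\le|V(f)|\le n^{\omega+1}. \tag{5.4}$$

For (1), compare the family $\mathcal K_0$ of sets of size at most $t$ with $\mathcal K_0\cup2^R$, where $R$ is a uniformly random set of size $\lfloor n^\varepsilon\rfloor$. The two functions differ at $X$ only if $|X|>t$ and $X\subseteq R$. For a fixed $X$, this has probability at most $(|R|/n)^{t+1}\le B^{-(1-\varepsilon)}$. A successful algorithm, run on $\mathcal K_0$, must query such a set with probability at least $1/3$. The union bound gives (1).

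For (2), let $\mathcal K$ be the family of cliques of a graph which is neither complete nor edgeless. By (5.4), $\log|V(f)|$ is within a factor $O(\log n)$ of the clique number. Estimating the clique number within a factor $n^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$ [20]. □

## 6. An Unbounded Base Polyhedron

Now allow a submodular function to be defined only on the ideals of a partial order on its ground set. Its base polyhedron is unbounded if two distinct elements are comparable. Its vertices are the vectors $v_\pi$ with $\pi$ a linear extension [9].

A sum of such terms is defined on the intersection of their domains. It has no vertex if the precedence relations of the terms contain a directed cycle. A sorting sequence between two linear extensions passes only through linear extensions. Hence Lemmas 2.2 and 4.1 remain valid when $\pi$, also in (3.1), is restricted to linear extensions.

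**Theorem 6.1:** *Let $\Gamma$ be a finite set of submodular functions, each defined on the ideals of a poset. There is an FPRAS for $|V(f)|$ on $\Gamma$-sums if*

(1) *every member of $\Gamma$ is defined on all subsets and is graphical, or*

(2) *the base polyhedron of every member of $\Gamma$ has exactly one vertex.*

*In all other cases there is $c=c(\Gamma)>0$ such that estimating $|V(f)|$ within a factor $2^{cn}$ is NP-hard.*

Proof. Case (1) is Theorem 4.4(1). In case (2), a sum has one vertex if its precedence relations are acyclic, and none otherwise.

Suppose that neither case holds. If all members are defined on all subsets, apply Theorem 4.4(2). Otherwise $\Gamma$ contains a function $g_1$ whose poset has a relation $p\prec q$, and a function $g_2$, possibly the same, with at least two vertices.

Some exchange between linear extensions for $g_2$ is not null. Say it moves $j$ ahead of $i$, with preceding set $K$, and let $v$ be the resulting vertex. Let $V'\subseteq V(g_2)$ be the set of vertices given by linear extensions with $i$ before $j$. This set is nonempty.

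We claim that $v\notin V'$. Call $X$ *tight* if $v(X)=g_2(X)$. Tight sets are closed under union and intersection, and $K$ and $K+i+j$ are tight. If $v\in V'$, some tight set $X$ contains $i$ but not $j$. Then

$$(X\cup K)\cap(K+i+j)=K+i$$

is tight. But $v(K+i)=g_2(K+i)-\delta_{g_2}(i,j\mid K)$ by (2.1), a contradiction.

Form a gadget with terminals $a,b$ from two terms. The first is a term of $g_1$ with $(p,q)$ placed at $(a,z)$. The second is a term of $g_2$ with $(i,j)$ placed at $(b,z)$. Here $z$ is an inner element, and all other positions are filled with distinct new inner elements.

If $a$ is before $b$, then $z$ can lie on either side of $b$, and the weight is $w_1=|V(g_1)||V(g_2)|$. If $b$ is before $a$, then $b$ is before $z$, and the weight is $w_0=|V(g_1)||V'|$. By the claim, $0<w_0<w_1$.

Given a digraph with $m$ arcs, let $f$ be the sum of $J$ copies of this gadget for each arc $(a,b)$. Let $A^*$ be the largest number of forward arcs in an order of its vertices. Lemma 4.1 gives

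$$0\le\log|V(f)|-Jm\log w_0-JA^*\log(w_1/w_0)\le m.$$

For a sufficiently large constant $J$, this determines $A^*$ up to an error $\gamma m/10$. Since $n=O(m)$, the theorem follows from Theorem 2.5(c). □
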